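\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\GC}{\mathcal{G}^{C}}
\newcommand{\Gred}{\mathcal{G}^{C}_{\le 3}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\rout}{r^{\mathrm{out}}}
\newcommand{\rin}{r^{\mathrm{in}}}
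\newcommand{\rbi}{r^{\mathrm{bi}}}
\DeclareMathOperator{\An}{An}

\title{First, Last and Latest Ancestor:\\ A Short Proof of the Cluster Reduction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster graph records the causal relations between groups of variables and leaves the underlying acyclic diagram unspecified. The cluster reduction theorem says that capping every group at three variables does not change which macro effects the cluster-level do-calculus identifies. We give a short proof from the definition of m-separation, allowing latent confounding, cycles between clusters, self-loops and arbitrary cluster sizes. Each rule of the calculus fails exactly when two sets are connected among the ancestors of a target set. Keeping the first vertex, the last vertex and the latest such ancestor in each cluster preserves this connection. All clusters are reduced at once, by one argument for all three rules. We also show that the theorem must be read as a statement about derivations: an effect can be determined by the observational distribution when a cluster has three variables, and undetermined when it has four.
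\end{abstract}

\section{Introduction}

The do-calculus turns separation statements in a causal diagram into formulas for causal effects \cite{Pearl}. When only the relations between groups of variables are known, the diagram is replaced by a cluster graph, or C-DAG \cite{Anand}, and a step of the calculus has to be justified in every compatible diagram. If the C-DAG has cycles, the sizes of the clusters matter, because a small cluster may have too few vertices to realize a connecting path without closing a directed cycle.

Sizes matter only up to three. Yvernes, Devijver, Ribeiro, Clausel and Gaussier proved this for each rule of the calculus \cite[Theorem~4]{Relaxing}. Li based the L2C framework on their result and stated it as preservation of identifiability \cite[Theorems~4.4 and~5.1]{Li}. In Li's proof a query is identifiable when a finite sequence of cluster-level rules removes its $do$ operators, and we use the word in the same way. This paper gives a simpler proof of the theorem, in both forms, and settles how it can be read.

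1) We express the three rules as a single test of ordinary graph connectivity (Lemma~\ref{lem:prune}). This adapts a textbook criterion, and we prove it in full.

2) We choose three representatives per cluster by an explicit formula and check that they preserve the test (Theorem~\ref{thm:main}). The check is one short induction followed by an edge-by-edge substitution. It uses no result other than Lemma~\ref{lem:prune}.

3) We show that the theorem becomes false if ``identifiable'' means identifiable in each compatible diagram separately, or determined by the C-DAG and the observational distribution (Theorem~\ref{thm:limit}). The main proof does not depend on this part.

\section{Related Work}

\textbf{Cluster-Level Calculi.} Anand et al.\ \cite{Anand} developed the do-calculus for acyclic C-DAGs. Ferreira and Assaad treated cyclic cluster graphs, over acyclic diagrams \cite{FA1} and over cyclic ones \cite{FA2}. In the former case they observed that singleton clusters can force separations that the cluster graph does not display. Nyk\"anen et al.\ \cite{Nykanen} study a different question, namely when clustering one known diagram preserves identifiability.

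\textbf{Cluster Reduction.} Yvernes \cite{Note} obtained the bound four for d-separation by a case analysis that eliminates repeated chains, forks and colliders within a cluster. The closest work is \cite{Relaxing}, which proves the bound three and shows that it is tight. The method described in Sections~2 and~3 of that paper characterizes d-connection by subgraphs with degree constraints, called structures of interest, and transforms such a structure so that it fits in the smaller clusters. Two of our ingredients come from there: realizing a cluster edge from the first vertex of one cluster to the last vertex of the other \cite[Definition~5]{Relaxing}, and handling Rule~3 by leaving $\bX$ out of the target set \cite[Theorem~2]{Relaxing}. Padding with isolated vertices already appears in \cite{Note}. Li's argument \cite{Li} takes the reduction from \cite{Relaxing} as given.

\textbf{Separation and Identifiability.} For DAGs, the Rule~1 case of Lemma~\ref{lem:prune} is the pruning test in Darwiche's book \cite[Chapter~4]{Darwiche}, a relative of the moralization criterion \cite{Lauritzen}. Notions of identifiability for a collection of diagrams are compared in \cite{Hierarchy}. For general collections, Yvernes and coauthors have shown that a common formula need not come from a common derivation; see the account in \cite{Tikka}. Our counterexample uses the parity construction for hedges \cite{SP} and the ratio formula of the napkin problem \cite{Why}.

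The saving over earlier proofs comes from what has to be preserved. We need only ancestry and connectivity. The reduction therefore maintains no degree constraints, tracks no colliders and passes through no intermediate graphs, and its output is acyclic by definition.

\section{Preliminaries}

\subsection{Notation}

Bold letters denote sets of vertices. We write $\cG[\bS]$ for an induced subgraph and $\An_{\cG}(\bS)$ for the ancestors of $\bS$, including $\bS$ itself. The graph $\cG_{\overline{\bS}}$ omits all edges with an arrowhead in $\bS$, and $\cG_{\underline{\bS}}$ omits all directed edges with their tail in $\bS$. Unless called directed, a path may use edges of either type in either direction.

\subsection{Micro-Level Graphs}

An acyclic directed mixed graph (ADMG) is a finite graph with directed and bidirected edges between distinct vertices and no directed cycle. An interior vertex of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it, and a \emph{non-collider} otherwise.

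\begin{definition}[m-separation]
A path is m-connecting given $\bZ$ if its colliders belong to $\An_{\cG}(\bZ)$ and its non-colliders avoid $\bZ$. We write $(\bX\perp_m\bY\mid\bZ)_{\cG}$ if there is no such path from $\bX$ to $\bY$.
\end{definition}

For pairwise disjoint $\bW,\bX,\bY,\bZ$, Rules 1, 2 and 3 of the do-calculus are the equalities
\begin{align*}
P(\mathbf y\mid do(\mathbf w),\mathbf x,\mathbf z)&=P(\mathbf y\mid do(\mathbf w),\mathbf z),\\
P(\mathbf y\mid do(\mathbf w,\mathbf x),\mathbf z)&=P(\mathbf y\mid do(\mathbf w),\mathbf x,\mathbf z),\\
P(\mathbf y\mid do(\mathbf w,\mathbf x),\mathbf z)&=P(\mathbf y\mid do(\mathbf w),\mathbf z).
\end{align*}
The rule \emph{applies} in $\cG$ if $\bX\perp_m\bY\mid\bW\cup\bZ$ holds in, respectively,
\[
\cG_{\overline{\bW}},\qquad \cG_{\overline{\bW}\,\underline{\bX}},\qquad \cG_{\overline{\bW}\,\overline{\bX_0}},
\qquad\text{where }\bX_0=\bX\setminus\An_{\cG_{\overline{\bW}}}(\bZ).
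\]
Otherwise it \emph{fails} in $\cG$. A rule that applies in $\cG$ is true in every positive structural causal model on $\cG$ \cite{Pearl}. As usual, the equations of a model on $\cG$ may ignore some of the inputs that $\cG$ permits.

\subsection{Macro-Level Abstraction}

Let the variables be partitioned into clusters, and let $[v]$ be the cluster of $v$.

\begin{definition}[C-DAG and its reduction]
Let $\GC$ be a mixed graph on the clusters, possibly with cycles and self-loops. An ADMG $\cG$ is \emph{compatible} with $\GC$ if the edges of $\GC$ are exactly the edges $[u]\to[v]$ with $u\to v$ in $\cG$ and the edges $[u]\leftrightarrow[v]$ with $u\leftrightarrow v$ in $\cG$. We call $\GC$ a \emph{C-DAG} if it has a compatible ADMG. Its \emph{reduction} $\Gred$ has the same edges, but each cluster $C$ retains only $\min(|C|,3)$ variables.
\end{definition}

It does not matter which variables are retained, since relabelling within clusters preserves compatibility. We use the same symbol for a union of clusters and for its reduced counterpart.

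\begin{definition}[Identifiability]
\label{def:id}
A \emph{macro rule} is an instance of Rule 1, 2 or 3 in which $\bW,\bX,\bY,\bZ$ are unions of clusters. It is \emph{valid} for $\GC$ if it applies in every compatible ADMG. A \emph{derivation} is a finite sequence of valid macro rules and identities of probability calculus, written in the cluster symbols. A macro query $P(\mathbf c_Y\mid do(\mathbf c_X))$ is \emph{identifiable} in $\GC$ if some derivation turns it into an expression without $do$.
\end{definition}

\textit{Remark.} Li tests each step by $\sigma$-separation in the mutilated cluster graph, and treats that test as equivalent to validity \cite[Theorems~4.5 and~4.6]{Li}. The two can differ (Example~\ref{ex:three}). If the $\sigma$-separation test is taken as the definition, the reduction theorem is immediate, because the test reads only the edges of $\GC$ and these are unchanged. Definition~\ref{def:id} gives the version that needs a proof.

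\section{Method}

Fix a rule and an ADMG $\cG$. We first restate failure of the rule as connectivity, and then use the restatement to choose the representatives.

\subsection{Pruning}

The \emph{pruned graph} $\cH$ is obtained from $\cG$ by deleting the vertices of $\bW$, the directed edges out of $\bZ$ and, for Rule~2 only, the directed edges out of $\bX$. Put
\[
\bT=\begin{cases}\bX\cup\bY\cup\bZ&\text{for Rules 1 and 2},\\ \bY\cup\bZ&\text{for Rule 3},\end{cases}
\qquad\qquad \bA=\An_{\cH}(\bT).
\]

\begin{lemma}[Connectivity test]
\label{lem:prune}
The rule fails in $\cG$ if and only if $\cH[\bA]$ contains a path from $\bX$ to $\bY$.
\end{lemma}

\begin{proof}
In $\cG_{\overline{\bW}}$ a vertex of $\bW$ blocks every path through it and descends from no other vertex. We may therefore delete $\bW$ and assume $\bW=\emptyset$. Note that deleting the edges out of $\bZ$ does not change the ancestors of any set containing $\bZ$.

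\emph{Rule 1.} An m-connecting path has no tail in $\bZ$, and each of its vertices is an ancestor of an endpoint or of a collider. So it lies in $\cH[\bA]$. Conversely, take a path $\pi$ from $\bX$ to $\bY$ in $\cH[\bA]$ with the fewest colliders. Its non-colliders carry a tail, so they avoid $\bZ$. A collider outside $\An(\bZ)$ would have a directed path $\delta$ in $\cH[\bA]$ to $\bX\cup\bY$, by symmetry to $\bY$. Following $\pi$ from $\bX$ until it first meets $\delta$, and then following $\delta$, would give a path with fewer colliders. Hence $\pi$ is m-connecting.

\emph{Rule 2.} Apply the first case to $\cG_{\underline{\bX}}$.

\emph{Rule 3.} Let $\cH_0$ be the subgraph of $\cH_{\overline{\bX_0}}$ induced by the ancestors, in that graph, of $\bX\cup\bY\cup\bZ$. By the first case, the rule fails exactly when $\cH_0$ has a path from $\bX$ to $\bY$. Any such path lies in $\cH[\bA]$. Indeed, its vertices outside $\bX_0$ are ancestors of $(\bX\setminus\bX_0)\cup\bY\cup\bZ\subseteq\bA$, and each of its vertices in $\bX_0$ is a parent of one of those. Conversely, suppose $\cH[\bA]$ has a path from $\bX$ to $\bY$. If $\bA\cap\bX_0=\emptyset$, then $\cH[\bA]\subseteq\cH_0$. Otherwise $\cH$ has a directed path from $\bX_0$ to $\bY$, and a shortest one lies in $\cH_0$.
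\end{proof}

\subsection{Cluster Reduction}

Algorithm~\ref{alg:reduce} is the whole construction. It keeps at most three vertices of each cluster and joins them by every edge that the C-DAG and a fixed order allow. The names of the representatives follow \cite{Li}.

\begin{algorithm}[htbp]
\caption{Reduction to three representatives}
\label{alg:reduce}
\KwData{An ADMG $\cG$ compatible with $\GC$, and a set $\bA$ of its vertices}
\KwResult{A graph $\cG'$}
Fix a topological order $<$ of $\cG$\;
For each cluster $C$ put $\rout(C)=\min C$, $\rin(C)=\max C$ and $\rbi(C)=\max(C\cap\bA)$, taking $\rbi(C)=\min C$ if $C\cap\bA=\emptyset$\;
Let $\bK$ consist of $\min(|C|,3)$ vertices from each $C$, including these representatives\;
For distinct $u,v\in\bK$, draw $u\to v$ if $u<v$ and $[u]\to[v]$ is in $\GC$, and draw $u\leftrightarrow v$ if $[u]\leftrightarrow[v]$ is in $\GC$\;
\Return the resulting graph $\cG'$ on $\bK$\;
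\end{algorithm}

\section{Theoretical Analysis}

\subsection{Identifiability Preservation}

\begin{theorem}[Cluster reduction]
\label{thm:main}
Let $\GC$ be a C-DAG. Then $\Gred$ is a C-DAG, and a macro rule is valid for $\GC$ if and only if it is valid for $\Gred$. Consequently, the same macro queries are identifiable in the two, by the same derivations.
\end{theorem}

\begin{example}
\label{ex:three}
Consider $X\rightleftarrows C\rightleftarrows Y$, where $X$ and $Y$ are singletons. In every compatible ADMG, one vertex of $C$ precedes $X$ and one follows $Y$. A directed path from $X$ to $Y$ needs a third vertex of $C$ between them. So for $|C|=2$, Rule~3 validly gives $P(y\mid do(x))=P(y)$, although $X\to C\to Y$ is open in the cluster graph. For $|C|=3$, the chain $C_1\to X\to C_2\to Y\to C_3$ and its reversal are both compatible. They admit the same distributions and give the effects $P(y\mid x)$ and $P(y)$, so the query is not identifiable. Thus three cannot be replaced by two, as was first shown in \cite{Relaxing}.
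\end{example}

The idea of the proof is that an arrow still respects the order when its tail moves earlier or its head moves later. We move each tail to the first vertex of its cluster and each head to the latest ancestor of $\bT$ in its cluster. Where this breaks a path, the two loose ends have a common child.

\begin{proof}
First, Algorithm~\ref{alg:reduce} returns an ADMG compatible with $\Gred$, whatever $\bA$ is. The graph $\cG'$ respects the order and creates no new cluster edge. If $C\to D$ is witnessed by $u\to v$ in $\cG$, then $\min C\le u<v\le\max D$, so $\min C\to\max D$ is in $\cG'$. If $C\leftrightarrow D$, then $C\ne D$ or $|C|\ge2$, so $\min C\leftrightarrow\max D$ is in $\cG'$.

If a macro rule fails in an ADMG compatible with $\Gred$, adding isolated vertices gives an ADMG compatible with $\GC$ in which it fails.

Conversely, suppose it fails in an ADMG $\cG$ compatible with $\GC$. Take $\cH,\bT,\bA$ as in Lemma~\ref{lem:prune}, let $\cG'$ be the output of Algorithm~\ref{alg:reduce}, and let $\cH',\bA'$ be the pruned graph and ancestor set of $\cG'$. For $v\in\bA$ write
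\[
v^-=\min\,[v],\qquad v^+=\max\,([v]\cap\bA),
\]
so that $v^-,v^+\in\bK$ and $v^-\le v\le v^+$. Whether an edge is pruned depends only on its type and the clusters of its ends. Therefore
\begin{equation}
\label{eq:move}
u\to v\text{ in }\cH[\bA]\quad\Longrightarrow\quad u'\to v^+\text{ in }\cH'\quad\text{for all }u'\in[u]\cap\bK\text{ with }u'\le u.
\end{equation}

\emph{Ancestry.} We claim that $v^-,v^+\in\bA'$ for every $v\in\bA$, and that if $v\notin\bT$ they have a common child in $\cH'[\bA']$. For $v\in\bT$ this holds because $\bT$ is a union of clusters. Otherwise $v^+\in\bA\setminus\bT$ has a child $w$ in $\cH[\bA]$, and \eqref{eq:move} gives
\[
v^-\to w^+\leftarrow v^+\quad\text{in }\cH'.
\]
Since $w^+>v^+$, downward induction on $v^+$ gives $w^+\in\bA'$, and the claim follows.

\emph{Connectivity.} By Lemma~\ref{lem:prune}, $\cH[\bA]$ has a path from $\bX$ to $\bY$. Take a shortest one. Replace each edge $u\to v$ on it by $u^-\to v^+$, and each edge $u\leftrightarrow v$ by $u^+\leftrightarrow v^+$, or by a single vertex if $u^+=v^+$. All these pieces lie in $\cH'[\bA']$. Two consecutive pieces meet unless one uses $v^-$ and the other $v^+$, for an interior vertex $v$ that carries a tail. Such a $v$ is outside $\bZ$ by pruning, and outside $\bX\cup\bY$ because the path is shortest. So $v\notin\bT$, and the common child joins the two pieces. Hence $\cH'[\bA']$ connects $\bX$ to $\bY$, and the rule fails in $\cG'$ by Lemma~\ref{lem:prune}.

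The two C-DAGs thus have the same valid macro rules. The other steps of a derivation refer neither to the graph nor to the sizes, so they have the same derivations.
\end{proof}

The single-cluster form \cite[Theorem~4.4]{Li} follows, because shrinking one cluster to three variables does not change $\Gred$. The representatives also play the roles described there: $\cG'$ contains $\rout(C)\to\rin(D)$ for every cluster edge $C\to D$, and $\rbi(C)\leftrightarrow\rbi(D)$ for every $C\leftrightarrow D$ with $C\ne D$. A formula derived in $\Gred$ is correct for the original variables when each cluster symbol is read as the whole cluster. The theorem does not permit discarding variables from the data.

\subsection{Limits of the Reduction}

Identifiability in a C-DAG has two other natural meanings. One may ask that the effect be identifiable in each compatible ADMG separately, which is a possible reading of \cite[Definition~3.4]{Li}. (In a single ADMG, an effect is derivable by the do-calculus exactly when the positive observational distribution determines it \cite{HV,SP}.) Or one may ask for one functional of that distribution that is correct in all compatible ADMGs. The reduction preserves neither property. In this subsection, variables take finitely many values and observational distributions are positive.

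\begin{theorem}[Four variables can differ from three]
\label{thm:limit}
Let $\GC$ have one cluster $C$, singletons $R,S,B,M,X,Y_1,Y_2$, and the edges
\begin{gather*}
C\to R\to B,\qquad S\to B\to C\to Y_1\to M\to C,\qquad C\rightleftarrows X,\qquad Y_1\to X\to Y_2,\\
Y_2\leftrightarrow S\leftrightarrow M\leftrightarrow X,\qquad M\leftrightarrow C.
\end{gather*}
Let $Q=P(y_1,y_2\mid do(x))$. If $|C|=3$, a single formula in the observational distribution equals $Q$ in every model on every compatible ADMG. If $|C|=4$, two models on the same compatible ADMG have the same observational distribution and different values of $Q$.
\end{theorem}

The obstruction to identification needs two separate passages through $C$, in addition to its first and last vertices.

\begin{proof}
Let $|C|=3$, and fix a model on a compatible ADMG and a topological order. Some vertex of $C$ precedes $B$, some vertex of $C$ follows $X$, and $Y_1$ precedes $M$ and $X$. If $S\in\An(Y_1)$, a vertex of $C$ lies after $B$ and before $Y_1$. If $M\in\An(X)$, one lies after $M$ and before $X$. Both together would require four vertices, so
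\begin{equation}
\label{eq:either}
S\notin\An(Y_1)\quad\text{or}\quad M\notin\An(X).
\end{equation}

Let $\tilde Y$ be the value of the equation for $Y_2$ with its input $X$ set to $x$. Then $Q=P(Y_1=y_1,\tilde Y=y_2)$, and $\tilde Y=Y_2$ whenever $X=x$. Replacing $Y_2$ by $\tilde Y$ gives a model in which the only edge at $\tilde Y$ is $\tilde Y\leftrightarrow S$. We use the fact that m-separation implies conditional independence \cite{Richardson}.

Under $do(b)$ the vertex $S$ has no child, so $\tilde Y$ is independent of $X$. Also, $B$ is unconfounded and has parents $R,S$. Back-door adjustment \cite{Pearl} therefore gives, for any $b$,
\[
P(\tilde Y=y_2)=P(y_2\mid do(b),x)=\frac{\sum_{r,s}P(x,y_2\mid b,r,s)P(r,s)}{\sum_{r,s}P(x\mid b,r,s)P(r,s)}=:q.
\]
Now consider the model without this intervention. Since $S$ has no parent, a path from $\tilde Y$ that is m-connecting given $S$ must begin $\tilde Y\leftrightarrow S\leftrightarrow M$ and continue as a directed path. Given $S$, then, $\tilde Y$ is independent of each other non-descendant of $M$, and in particular of $Y_1$. Hence
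\[
Q=\sum_s P(s,y_1)P(\tilde Y=y_2\mid s)=P(y_1)\,q+\sum_s\bigl[P(s,y_1)-P(s)P(y_1)\bigr]P(\tilde Y=y_2\mid s).
\]
If $S\notin\An(Y_1)$, every path from $S$ to $Y_1$ has a collider, since also $M\notin\An(Y_1)$, and the bracket vanishes. If $M\notin\An(X)$, then $\tilde Y$ is independent of $X$ given $S$, so $P(\tilde Y=y_2\mid s)=P(y_2\mid s,x)$. By \eqref{eq:either}, in all cases
\[
Q=P(y_1)\,q+\sum_s\bigl[P(s,y_1)-P(s)P(y_1)\bigr]P(y_2\mid s,x).
\]

For $|C|=4$, take the compatible ADMG
\begin{gather*}
C_1\to R\to B,\qquad S\to B\to C_2\to Y_1\to M\to C_3\to X\to C_4,\qquad Y_1\to X\to Y_2,\\
Y_2\leftrightarrow S\leftrightarrow M\leftrightarrow X,\qquad M\leftrightarrow C_3.
\end{gather*}
Let $C_1,R,C_4,U_1,\dots,U_4$ be fair bits and let $\varepsilon_1,\dots,\varepsilon_4$ be Bernoulli$(1/4)$, all independent. For $\theta\in\{0,1\}$ define, modulo $2$,
\begin{align*}
S&=U_1+\theta U_2, & M&=U_2+U_3+U_4, & C_3&=M+U_4, & X&=C_3+U_3,\\
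B&=S+\varepsilon_1, & C_2&=B+\varepsilon_2, & Y_1&=C_2+\varepsilon_3, & Y_2&=U_1+\theta X+\varepsilon_4.
\end{align*}
Without intervention, $X=U_2$, the vector $(S,M,C_3,X)$ is uniform, and $Y_2=S+\varepsilon_4$. So the observational distribution is positive and does not depend on $\theta$. Under $do(x)$ we have $Y_1+Y_2=\theta(U_2+x)+\varepsilon_1+\dots+\varepsilon_4$. Thus $P(Y_1=Y_2\mid do(x))$ is $17/32$ for $\theta=0$ and $1/2$ for $\theta=1$.
\end{proof}

By soundness, $Q$ has no derivation when $|C|=4$. By Theorem~\ref{thm:main}, it has none when $|C|=3$ either, although a formula exists. So even the calculus of all valid macro rules misses some effects that the C-DAG and the data determine.

\section{Conclusion}

The cluster reduction theorem follows from a connectivity test and one choice of representatives. The first and last vertices of the clusters preserve compatibility, the latest ancestors preserve ancestry, and a common child repairs each break in a connecting path. The theorem concerns cluster-level derivations and does not extend to the two notions in Theorem~\ref{thm:limit}. We have not addressed the discovery and running-time claims of L2C. It would be interesting to know whether some larger constant size preserves the existence of a common identifying functional.

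\section*{LLM Usage Disclosure}

The arguments and the text of this paper were produced by a large language model. The proofs have not been machine-checked.

\end{document}
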